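# THE ARC FLOW FORMULATION ON TWO RANDOM ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Claus asserted that his arc flow formulation of the travelling salesman problem accepts a mixture of two assignments only when it is a mixture of tours. We ask what happens when the two assignments are independent uniform permutations of $n$ nodes. We prove that their union contains a directed tour with probability of exact order $n^{-\delta}(\ln n)^{-3/2}$, where $\delta=0.08607\ldots$ is the Erdős–Ford–Tenenbaum constant. The formulation with $k$-arc commodities, each subject to subtour elimination, describes the convex hull of these tours except with probability $O(k^2 2^{-k/2})$, uniformly in $n$. Exponential decay is the right behaviour. For fixed $k$ and large $n$, with probability at least $c^k$ (for an absolute constant $c>0$), it accepts the midpoint of the two assignments although their union has no tour.

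## 1. INTRODUCTION

Claus [3] formulated the travelling salesman problem with arcs, pairs of arcs, and so on, as commodities. In later terminology this is essentially the Sherali–Adams hierarchy [11] for the subtour relaxation. His main assertion is that two levels suffice on the union of two assignments. On general digraphs, linearly many levels can be necessary (Cheriyan, Gao, Georgiou, Singla [2]).

We ask how the formulation behaves on a *typical* pair of assignments. How often is there a tour, and how many levels are needed to find out?

Let $D$ be the union of two independent uniform permutations of $n\ge2$ nodes, and let $p_n$ be the probability that $D$ contains a directed tour. Cooper [4] proved that $p_n\to0$. A tour exists with high probability if directions are ignored or a third permutation is added (Frieze [7]). We know of no earlier determination of the order of $p_n$, and of no analysis of the hierarchy on $D$. Put
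$$\delta=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots$$
We prove the following, with levels defined in Section 2.

* $p_n\asymp n^{-\delta}(\ln n)^{-3/2}$ (Theorem 4).
* For all $n$ and $k$, level $k$ is exact on $D$ except with probability $O(k^22^{-k/2})$ (Theorem 6).
* There is a constant $c>0$ such that, for each $k$ and all $n\ge n_0(k)$, with probability at least $c^k$ level $k$ accepts the midpoint of the two assignments although $D$ has no tour (Theorem 8).

The order of $p_n$ is the same as that of the probability that a permutation of $2n$ points fixes a set of size $n$ (Eberhard, Ford, Green [5]). That result is the permutation analogue of Ford's solution of the multiplication table problem [6]. Correlations between events of the form "this product of permutations is a single cycle" are also used in [12, Section 7], for the different purpose of joining cycles.

## 2. THE PROBLEM AND FORMULATION

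An assignment is a permutation $\pi$ of $\{1,\dots,n\}$, viewed as the set of arcs $v\to\pi(v)$. A tour is an assignment with a single cycle. Products are read from right to left. Implied constants are absolute unless stated otherwise.

Given assignments $P$ and $Q$, the digraph $D$ has an arc $(v,0)$ from $v$ to $P(v)$ and an arc $(v,1)$ from $v$ to $Q(v)$. Loops and parallel arcs are kept.

Level $k\ge1$ has a variable $y_T\ge0$ for each set $T$ of at most $k+1$ arcs of $D$, with $y_\emptyset=1$. For $|T|\le k$, the number $y_{T\cup\{a\}}$ is the flow of commodity $T$ on arc $a$. For every such $T$ we require:

**1.1 Continuity** at each node $v$:
$$\sum_{a\text{ with tail }v}y_{T\cup\{a\}}=\sum_{a\text{ with head }v}y_{T\cup\{a\}}=y_T;$$

**1.2 Subtour elimination** for each nonempty proper node set $S$:
$$\sum_{a\text{ leaving }S}y_{T\cup\{a\}}\ge y_T.$$

The level *accepts* a vector $x$ if $x_a=y_{\{a\}}$ for some solution $y$. It is *exact* if every accepted vector is a convex combination of tours of $D$. When $D$ has no tour, this means that the system is infeasible. A vector accepted at one level is accepted at all lower levels.

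For $|T|\le k$ and $y_T>0$, put $x^T_a=y_{T\cup\{a\}}/y_T$. This vector satisfies the ordinary assignment and subtour constraints, and it equals 1 on $T$. If $|T|\le k-1$, then 1.1, applied to the sets $T\cup\{a\}$, gives for each node $v$
$$x^T=\sum_{e\text{ with tail }v}\frac{y_{T\cup\{e\}}}{y_T}\;x^{T\cup\{e\}}.\tag{1}$$
This is a convex combination, with terms of weight zero omitted.

Claus works with paths, which correspond to tours when one node is split into a source and a sink. His symmetry constraints are built into our indexing by sets, and his capacity constraints follow from 1.1. In place of 1.2 he sends each commodity from the source to its own arcs. By max-flow min-cut, 1.2 supplies these flows. Conversely, by (1), these flows at level $k+1$ give a unit flow within $x^T$ from the source to every node, which implies 1.2 at level $k$. So the two conventions differ by at most one level.

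Put $\sigma=P^{-1}Q$. List the node sets of its cycles as $V_1,\dots,V_K$, in order of their least elements, and write
$$L_i=|V_i|,\qquad R_j=V_{j+1}\cup\dots\cup V_K,\qquad N_j=|R_j|.$$
The arcs with head $Q(v)$ are $(v,1)$ and $(\sigma(v),0)$. Hence the assignment constraints force $x_{(v,1)}$ to be constant on each $V_i$.

For a string $\alpha\in\{0,1\}^j$ with $j\le K$, let $\sigma_\alpha$ equal $\sigma$ on the sets $V_i$ with $\alpha_i=1$, and the identity elsewhere. Put $\pi_\alpha=P\sigma_\alpha$. The assignments in $D$ are exactly the $\pi_\alpha$ with $\alpha\in\{0,1\}^K$.

We use three terms.

A **survivor** of length $j<K$ is a string $\alpha\in\{0,1\}^j$ such that every cycle of $\pi_\alpha$ meets $R_j$. Let $A_j$ be the set of these strings. Every proper prefix of a survivor, or of the string of a tour, is a survivor.

A vector $x$ **fixes** $\alpha\in\{0,1\}^j$ if $x_{(v,\alpha_i)}=1$ for all $i\le j$ and $v\in V_i$. If $x^T$ fixes $\alpha$ and $j<K$, then $\alpha\in A_j$, because a cycle avoiding $R_j$ would violate 1.2.

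A **$t$-collision** is a pair of distinct survivors of the same length $j>t$ that agree in their last $t$ positions.

In all probability statements, $P$ and $Q$ are independent and uniform. Then so are $P$ and $\sigma$, and each $\pi_\alpha$ is uniform given $\sigma$. Given the first $j-1$ cycles of $\sigma$, with $N_{j-1}>0$, the length $L_j$ is uniform on $\{1,\dots,N_{j-1}\}$. Set $N_j=0$ for $j\ge K$. With independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$ we may therefore take
$$N_j=\lfloor N_{j-1}U_j\rfloor\le nU_1\cdots U_j.\tag{2}$$
Finally, put $\lambda=\ln2$ and $\gamma=\lambda e^{1-\lambda}=2^{-\delta}$.

## 3. TOUR THEOREMS AND PROOFS

**Theorem 1:** Let $\tau$ be a permutation that moves $m>0$ nodes, and let $\pi$ be a uniform tour. Then $\pi\tau$ is a tour with probability at most $4/m$.

**Proof:** By a formula of Boccara [1], the probability is
$$\int_0^1\prod_\ell\big((1-z)^\ell-(-z)^\ell\big)\,dz,\tag{3}$$
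where $\ell$ runs over the cycle lengths of $\tau$, with multiplicity.

We recall the standard derivation. Let $\chi_r$, for $0\le r<n$, be the character of the $r$-th exterior power of the standard representation of the symmetric group. It equals $(-1)^r$ on tours, and all other irreducible characters vanish on tours. By the Frobenius formula the probability is $\sum_r\chi_r(\tau)/\big(n\binom{n-1}{r}\big)$. Then (3) follows from
$$\sum_r\chi_r(\tau)s^r=\frac{\prod_\ell(1-(-s)^\ell)}{1+s},\qquad \frac1{n\binom{n-1}r}=\int_0^1z^r(1-z)^{n-1-r}dz.$$

A fixed point contributes the factor 1 to (3). For $\ell\ge2$, the factor has absolute value at most $(z^2+(1-z)^2)^{\ell/2}\le e^{-\ell z(1-z)}$. So (3) is at most $2\int_0^{1/2}e^{-mz/2}dz\le4/m$. ∎

**Theorem 2:** Condition on $\sigma$.

(a) A string of length $K$ gives a tour with probability $1/n$. Two such strings that differ in position $i$ both give tours with probability at most $4/(nL_i)$.

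(b) A string of length $j<K$ is a survivor with probability $N_j/n$. Two such strings that differ in position $i$ are both survivors with probability at most $4N_j^2/(nL_i)$.

**Proof:** (a) The permutation $\pi_\alpha$ is uniform, and $\pi_\beta=\pi_\alpha\tau$ with $\tau=\sigma_\alpha^{-1}\sigma_\beta$. If $L_i\ge2$, then $\tau$ moves every node of $V_i$, and Theorem 1 applies. If $L_i=1$, the bound is trivial.

(b) Let $\rho$ be an independent uniform permutation of $R_j$, fixing all other nodes. The permutations $\pi_\alpha$ and $\pi_\alpha\rho$ have the same cycles avoiding $R_j$. The first-return map of $\pi_\alpha\rho$ on $R_j$ is that of $\pi_\alpha$ multiplied on the right by $\rho$, so it is uniform.

Thus, given $P$, the product $\pi_\alpha\rho$ is a tour with probability $1/N_j$ if $\alpha\in A_j$, and with probability 0 otherwise. Averaging over $P$ gives $\Pr(\alpha\in A_j)=N_j/n$.

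With an independent copy $\rho'$ of $\rho$ we obtain in the same way
$$\Pr(\alpha,\beta\in A_j)=N_j^2\,\Pr(\pi_\alpha\rho\text{ and }\pi_\beta\rho'\text{ are tours}).$$
Condition on $\rho$ and $\rho'$, and argue as in (a) with $\tau=\rho^{-1}\sigma_\alpha^{-1}\sigma_\beta\rho'$. This $\tau$ equals $\sigma$ or $\sigma^{-1}$ on $V_i$. ∎

**Theorem 3:** For an integer $h\ge1$ let
$$Y_h=\min_{0\le j\le h}\big(2^jU_1\cdots U_j+2^{j-h}\big).$$
Then $\mathbb E\,Y_h=O(\gamma^hh^{-3/2})$.

**Proof:** Since $0<Y_h\le2$,
$$\mathbb E\,Y_h\le\sum_{u\ge1}2^{2-u}\Pr(Y_h>2^{1-u}).\tag{4}$$
The numbers $\Gamma_j=-\ln(U_1\cdots U_j)$, $j\ge1$, are the arrival times of a Poisson process of rate 1. If $Y_h>2^{1-u}$, then for $1\le j\le h-u$ we have $2^jU_1\cdots U_j>2^{-u}$, that is, $\Gamma_j<(j+u)\lambda$.

Let $\nu_t$ count the arrivals up to time $t\lambda$. Let $\theta$ be the first integer $t$ with $u+1+\nu_t-t=0$. It is almost surely finite because $\lambda<1$. If $\theta=t$, then $j=t-u\ge1$ satisfies $\Gamma_j>(j+u)\lambda$. Hence $Y_h>2^{1-u}$ implies $\theta>h$.

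We now use the hitting time theorem [8]. Suppose a walk starts at an integer $a\ge1$ and has independent, identically distributed integer steps of size at least $-1$. Then the probability that it first reaches 0 at time $t$ is $a/t$ times the probability that it is at 0 at time $t$. So for $t\ge u+1$,
$$\Pr(\theta=t)=\frac{u+1}{t}\,e^{-\lambda t}\frac{(\lambda t)^{t-u-1}}{(t-u-1)!}\le(u+1)\lambda^{-u-1}\gamma^tt^{-3/2}.$$
Here we used $t!/(t-u-1)!\le t^{u+1}$ and $t!\ge\sqrt t\,(t/e)^t$.

Summing over $t>h$ gives $\Pr(Y_h>2^{1-u})=O\big((u+1)\lambda^{-u}\gamma^hh^{-3/2}\big)$. The resulting series in (4) converges because $2\lambda>1$. ∎

**Theorem 4:** For $n\ge2$, the union of two independent uniform permutations contains a directed tour with probability
$$p_n\asymp n^{-\delta}(\ln n)^{-3/2}.$$

**Proof:** *Upper bound.* Condition on $\sigma$. By Theorem 2, the probability of a tour is at most $2^jN_j/n$ for each $j<K$. It is also at most $2^K/n$. Hence it is at most $2^j(N_j+1)/n$ for every $j\ge0$.

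Take $h=\lfloor\log_2n\rfloor$. By (2) we get $p_n\le\mathbb E\,Y_h$. Theorem 3 gives the upper bound, since $\gamma^h\asymp n^{-\delta}$.

*Lower bound.* As $p_n\ge1/n$, we may assume $n\ge32$. Now take $h=\lfloor\log_2n\rfloor-4$. For $b\in\{1,\dots,h\}^h$ define
$$c_r=|\{i:b_i\le r\}|,\qquad G(b)=\sum_{r=1}^h2^{c_r-r},\qquad W(b)=\sum_{i=1}^h2^{b_i-h}.$$
The term $r=h$ shows that $G\ge1$.

Suppose that $W(b)\le8$, and choose integers $\ell_i\in[2^{b_i-1},2^{b_i})$. Their sum is less than $2^{h+3}\le n/2$. Condition on a permutation $\sigma$ with $h$ cycles of lengths $\ell_1,\dots,\ell_h$ and one further cycle, which then has length greater than $n/2$. Let $Z$ count the strings that give tours. Then $\mathbb EZ=2^{h+1}/n\ge1/16$.

To bound $\mathbb EZ^2$, fix $\alpha$ and classify each $\beta\ne\alpha$ by the longest cycle on which they differ. This is the large cycle for $2^h$ strings. It has length in $[2^{r-1},2^r)$ for at most $2^{c_r}$ strings, where $1\le r\le h$. By Theorem 2(a),
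$$\frac{\mathbb EZ^2}{\mathbb EZ}\le1+\frac{8\cdot2^h}{n}+\sum_{r=1}^h\frac{4\cdot2^{c_r}}{2^{r-1}}\le10\,G.$$
The Cauchy–Schwarz inequality gives $\Pr(Z>0\mid\sigma)\ge1/(160\,G)$.

We sum over these cycle types. By Cauchy's formula, we may sum over ordered tuples $(\ell_1,\dots,\ell_h)$, each with weight
$$\frac1{h!\,\ell_1\cdots\ell_h\,(n-\sum_i\ell_i)}\ge\frac1{n\,h!\,\ell_1\cdots\ell_h}.$$
The sum of $1/\ell$ over each interval $[2^{r-1},2^r)$ is at least $\lambda$. Therefore, with $b$ uniform,
$$p_n\ge\frac{(\lambda h)^h}{160\,n\,h!}\;\mathbb E_b\!\left[\frac{\mathbf 1_{W\le8}}{G}\right].\tag{5}$$

Put $a_r=2^{c_r-r}$. Since $a_0=a_h=1$, this sequence extends with period $h$. Subtracting $s$ from every $b_i$, modulo $h$, replaces $a_r$ by $a_{r+s}/a_s$, and hence replaces $1/G$ by $a_s/G$. These values sum to 1 over $s=1,\dots,h$. Thus $\mathbb E_b[1/G]=1/h$.

Changing one $b_i$ changes each $c_r$ by at most 1, so it changes $G$ by a factor of at most 2. Resampling $b_i$ inside $G$ therefore gives
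$$\mathbb E_b[2^{b_i-h}/G]\le2\,\mathbb E_b[2^{b_i-h}]\;\mathbb E_b[1/G]\le4/h^2.$$
Hence $\mathbb E_b[W/G]\le4/h$. Since $\mathbf 1_{W\le8}\ge1-W/8$, the expectation in (5) is at least $1/(2h)$.

By Stirling's formula and $n\asymp2^h$, the factor in front of this expectation has order $\gamma^hh^{-1/2}$. So $p_n$ is at least a positive constant times $\gamma^hh^{-3/2}$. ∎

## 4. ARC FLOW THEOREMS AND PROOFS

A commodity can prescribe only $k$ of the $K$ choices. The next theorem shows that the formulation can nevertheless follow the survivors to any depth, provided that their most recent choices identify them.

**Theorem 5:** Let $t\ge1$. For any $P$ and $Q$ with no $t$-collision, level $t+1$ is exact.

**Proof:** Let $y$ be a solution at level $k=t+1$, and choose a node $v_i$ in each $V_i$. Identify a 0–1 pattern $w$ on a set $I$ of positions with the arc set $\{(v_i,w_i):i\in I\}$. Call $w$ positive if $y_w>0$. Put $I_j=\{i\ge1:j-t<i\le j\}$.

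We prove by induction on $j<K$ that, for every positive pattern $w$ on $I_j$, the vector $x^w$ fixes a string of length $j$. This is trivial for $j=0$.

Assume it for $j$. Let $u$ be a positive pattern on $I_j\cup\{j+1\}$, and let $w$ be its restriction to $I_j$. Then $w$ is positive, and by (1) the vector $x^u$ occurs with positive weight in a convex combination equal to $x^w$. So $x^u$ fixes the string that $x^w$ fixes. It also has value 1 on the arc $(v_{j+1},u_{j+1})$. Hence $x^u$ fixes a string of length $j+1$.

Suppose that $j+1<K$, and let $w'$ be a positive pattern on $I_{j+1}$. Then $x^{w'}$ is a convex combination of the vectors $x^u$ for the one or two positive patterns $u$ on $I_j\cup\{j+1\}$ that extend $w'$. Each of them fixes a member of $A_{j+1}$ that agrees with $w'$ on $I_{j+1}$. As there is no $t$-collision, these members coincide. So $x^{w'}$ fixes that string, which completes the induction.

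For $j+1=K$, the vectors $x^u$ above are integral and satisfy the subtour constraints, so they are tours. Repeated use of (1), starting from $T=\emptyset$, writes the accepted vector as a convex combination of them. ∎

**Theorem 6:** For all $n\ge2$ and $k\ge1$, level $k$ fails to be exact with probability $O(k^22^{-k/2})$.

**Proof:** We may assume $k\ge2$. Put $t=k-1$, $J=6t$ and $M_j=2^jN_j/n$. By Theorem 5, it suffices to bound the probability of a $t$-collision.

A collision of length greater than $J$ requires that $K>J$ and that $A_0,\dots,A_J$ are all nonempty. By Theorem 2(b), (2) and Theorem 3, this has probability at most
$$\mathbb E\min_{j\le J}M_j\le\mathbb E\,Y_J=O(2^{-6\delta t})=O(2^{-t/2}).$$

For $j\le J$ and $1\le i\le j-t$, let $E_{ij}$ be the event that some collision of length $j$ has its first difference in position $i$. This requires $K>j$, so condition on such a $\sigma$. We bound the probability in two ways.

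First, $E_{ij}$ implies $A_{i-1}\ne\emptyset$, so its probability is at most $M_{i-1}$.

Second, there are $2^j\cdot2^{j-t-i}$ candidate ordered pairs. By Theorem 2(b), the probability is at most $2^{2j-t-i}\cdot4N_j^2/(nL_i)$.

The geometric mean of the two bounds gives
$$\Pr(E_{ij}\mid\sigma)\le2^{(1-t)/2}M_j\sqrt{N_{i-1}/L_i}.$$

By (2), $(M_j)$ is a supermartingale with $M_0=1$, and $M_i\le2M_{i-1}$. Also $N^{-1}\sum_{\ell=1}^N\sqrt{N/\ell}\le2$ for all $N\ge1$. Conditioning on the first $i$ cycles, and then on the first $i-1$, we get
$$\mathbb E\Big[M_j\sqrt{N_{i-1}/L_i}\;\mathbf 1_{K\ge i}\Big]\le2\,\mathbb E\Big[M_{i-1}\sqrt{N_{i-1}/L_i}\;\mathbf 1_{K\ge i}\Big]\le4\,\mathbb EM_{i-1}\le4.$$
Thus $\Pr(E_{ij})=O(2^{-t/2})$. There are at most $J^2$ pairs $(i,j)$. ∎

For the opposite direction, group the cycles of $\sigma$ into $J$ blocks $B_1,\dots,B_J$ that partition the nodes. In the rest of this section, a string $\alpha\in\{0,1\}^J$ makes one choice per block: $\pi_\alpha$ uses $P$ on $B_i$ if $\alpha_i=0$, and $Q$ otherwise. Write $\bar\alpha$ for the complementary string, and put
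$$\partial_i(S)=|\{v\in S\cap B_i:\sigma(v)\notin S\}|.$$
This number is unchanged if $\sigma$ is replaced by $\sigma^{-1}$, or $S$ by its complement.

Call $\alpha$ **robust** if $\partial_i(S)\ge2$ for every $i$ and every nonempty proper $\pi_\alpha$-invariant set $S$. Let $\Omega$ be the set of strings $\alpha$ for which both $\alpha$ and $\bar\alpha$ are robust.

**Theorem 7:** If $|\Omega|>\sum_{r=0}^k\binom Jr$, then level $k$ accepts the midpoint of $P$ and $Q$, that is, the vector with value $1/2$ on every arc of $D$.

**Proof:** Call $F\subseteq\Omega$ *hidden* if, for every $\alpha\in F$ and every set of at most $k$ positions, some other member of $F$ agrees with $\alpha$ on those positions. A union of hidden families is hidden. So there is a largest hidden family $F$, and by symmetry it is closed under $\alpha\mapsto\bar\alpha$.

Suppose that $F$ is empty. Then we can delete the members of $\Omega$ one by one, each time choosing a string that at most $k$ positions distinguish from all the others that remain. The indicator of each distinguishing pattern is a multilinear polynomial of degree at most $k$. In the order of deletion, the values of these polynomials on $\Omega$ form a triangular matrix with unit diagonal. They are therefore linearly independent, which gives $|\Omega|\le\sum_{r\le k}\binom Jr$. This contradiction shows that $F\ne\emptyset$.

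Let $F_T$ be the set of $\alpha\in F$ for which $\pi_\alpha$ uses all arcs of $T$. Put $y_T=|F_T|/|F|$. Constraint 1.1 holds because each $\pi_\alpha$ is an assignment. Closure under complements gives $y_{\{a\}}=1/2$.

For 1.2, let $|T|\le k$ and $F_T\ne\emptyset$. The set $T$ prescribes at most $k$ positions, so $|F_T|\ge2$. We must show that, on average over $\beta\in F_T$, at least one arc of $\pi_\beta$ leaves $S$. This is clear if $S$ is invariant under none of these assignments.

Otherwise $\pi_\alpha(S)=S$ for some $\alpha\in F_T$. Let $\beta\ne\alpha$. The permutation $\tau=\pi_\alpha^{-1}\pi_\beta$ equals $\sigma$ or $\sigma^{-1}$ on each block where the strings differ, and is the identity elsewhere. The number of arcs of $\pi_\beta$ leaving $S$ is therefore
$$|\{v\in S:\tau(v)\notin S\}|=\sum_{i:\,\alpha_i\ne\beta_i}\partial_i(S)\ge2.$$
The average is at least $2(1-1/|F_T|)\ge1$. ∎

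**Theorem 8:** There is a constant $c>0$ with the following property. For every $k\ge1$ and all $n\ge n_0(k)$, with probability at least $c^k$, level $k$ accepts the midpoint of $P$ and $Q$ although $D$ has no tour.

**Proof:** The levels are nested, so it suffices to treat large $k$. Since $p_n\to0$, it suffices to bound from below the lower limit of the probability of acceptance. We fix $k$ and let $n\to\infty$. In this proof, implied constants may depend on the fixed parameters. Put
$$J=10k,\qquad\eta=2^{-J/5},\qquad\Lambda=\lfloor2^{J/4}\rfloor.$$

*The blocks.* Let $\mathcal E$ be the event that $K\ge J$, that $L_1,\dots,L_J\ge\eta n$, and that $\sigma$ has at most $\sqrt n$ fixed points. If $U_1,\dots,U_J\in(0.9,0.95)$, then (2) gives $L_i/n\ge0.05\cdot0.9^J-o(1)$ for $i\le J$. For large $J$ we have $0.05\cdot0.9^J>\eta$. The expected number of fixed points is 1. Hence $\liminf\Pr(\mathcal E)\ge20^{-J}$.

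Condition on any $\sigma$ satisfying $\mathcal E$. Take $B_i=V_i$ for $i<J$, and $B_J=R_{J-1}$. Fix $\alpha\in\{0,1\}^J$. Then $\pi=\pi_\alpha$ is uniform, and $\pi_{\bar\alpha}=\pi\tau$ for a fixed permutation $\tau$ with the same fixed points as $\sigma$. All estimates below are uniform in $\sigma$ and $\alpha$.

*Short cycles.* Let $X$ be the number of cycles of length at most $\Lambda$ in $\pi$, plus the number in $\pi\tau$. Put $H=\sum_{\ell\le\Lambda}1/\ell$. We compute the $r$-th factorial moment of $X$ by summing over ordered $r$-tuples of distinct potential cycles.

A potential cycle $(v_1,\dots,v_\ell)$ is of one of two kinds. It imposes either the conditions $\pi(v_i)=v_{i+1}$ or the conditions $\pi(\tau(v_i))=v_{i+1}$. In a compatible tuple on $m$ distinct nodes, each node is the target of exactly one distinct condition. Such a tuple occurs with probability $(1+o(1))n^{-m}$.

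Among the node-disjoint tuples, all but a fraction $O(1/n)$ are compatible. They contribute $(2H)^r+o(1)$.

If two cycles of a compatible tuple share a node, they are of different kinds. The two predecessors $u,v$ of that node then satisfy $u=\tau(v)$. There are $O(n^{m-1})$ such tuples with $u\ne v$, and $O(n^{m-1/2})$ with $u=v$. They contribute $o(1)$.

So $X$ tends in distribution to a Poisson variable of mean $2H$. Since $H\le1+\ln\Lambda$,
$$\Pr(X=0)\ge e^{-2}2^{-J/2}-o(1).\tag{6}$$

*Larger invariant sets.* Suppose that $X=0$ and $\alpha$ is not robust. Passing to a complement if necessary, there are an index $i$ and a $\pi$-invariant set $S$ with $\Lambda<|S|\le n/2$ and $\partial_i(S)\le1$.

A given set of size $s$ is invariant with probability $1/\binom ns$. So, for given $i$ and $s$, the expected number of such sets equals the probability that a uniform $s$-set has $\partial_i\le1$.

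Choose $m=\lfloor L_i/2\rfloor\ge\eta n/3$ disjoint pairs $\{v,\sigma(v)\}$ in $V_i$. A set with $\partial_i\le1$ splits at most two of them. Suppose first that nodes are put in $S$ independently with probability $q=s/n\le1/2$, and let $\xi$ count the split pairs. Then
$$\Pr(\xi\le2)\le4\,\mathbb E\,2^{-\xi}=4\big(1-q(1-q)\big)^m\le4e^{-\eta s/6}.$$
In this experiment $s$ is the most likely size of $S$, and $\Pr(|S|<2s)\ge1/2$. Hence $\Pr(|S|=s)\ge1/(4s)$. Conditioning on $|S|=s$ and summing, we find
$$\Pr(X=0\text{ and }\alpha\text{ is not robust})\le16J\sum_{s>\Lambda}s\,e^{-\eta s/6}.\tag{7}$$
The same bound holds for $\bar\alpha$. Since $\eta(\Lambda+1)\ge2^{J/20}$, the right side of (7) is less than $2^{-J/2}/200$ for large $J$.

*Counting.* By (6) and (7), $\Pr(\alpha\in\Omega)\ge2^{-J/2}/10$ for large $n$. So $\mathbb E|\Omega|\ge2^{J/2}/10$. As $|\Omega|\le2^J$,
$$\Pr\big(|\Omega|>2^{J/2}/20\big)\ge2^{-J/2}/20.$$
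The entropy bound gives $\sum_{r\le k}\binom{10k}r\le2^{0.47J}$, which is less than $2^{J/2}/20$ for large $J$. By Theorem 7, the lower limit of the probability of acceptance is at least $20^{-J-1}2^{-J/2}$, where $J=10k$. ∎

## 5. APPLICATIONS

**I. The number of levels.** Let $\kappa$ be the least level that is exact on $D$. Theorems 6 and 8 give
$$c^k\le\liminf_{n\to\infty}\Pr(\kappa>k)\le\sup_n\Pr(\kappa>k)=O(k^22^{-k/2}).$$
Thus $\mathbb E\kappa$ is bounded, although $\sigma$ typically has about $\ln n$ cycles. Level $k(n)$ is exact with probability tending to 1 if and only if $k(n)\to\infty$.

In particular, the two-assignment assertion of [3], for the formulation as set out in Section 2, fails for a positive fraction of all pairs when $n$ is large. No fixed number of further levels repairs it.

**II. Pairs that have a tour.** Let $Z$ be the number of tours of $D$, with parallel arcs distinguished. The standard identity $\mathbb E\,2^K=n+1$ gives $\mathbb EZ=1+1/n$. By Theorem 4,
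$$\mathbb E[Z\mid Z>0]\asymp n^\delta(\ln n)^{3/2}.$$

Now take $k=\lceil\frac15\log_2n\rceil$. The bound of Theorem 6 is $O(n^{-1/10}\ln^2n)$, which is $o(p_n)$ because $\delta<1/10$. So even conditional on the existence of a tour, this level describes the convex hull of the tours with probability tending to 1.

## 6. PROPOSED ALGORITHM

The survivors can also be followed directly.

**STEP 1** Find the cycles of $\sigma$. Set $j=0$, and store the empty string together with the permutation $P$ of $R_0$.

**STEP 2** Extend each stored string in both ways. For the bit 0, keep its stored permutation of $R_j$. For the bit 1, multiply that permutation on the right by the cycle of $\sigma$ on $V_{j+1}$.

**STEP 3** If $j+1=K$, output $\pi_\alpha$ for each string $\alpha$ whose stored permutation is a single cycle, and STOP.

**STEP 4** Discard each string whose stored permutation has a cycle avoiding $R_{j+1}$. Replace each remaining permutation by its first-return map on $R_{j+1}$. Increase $j$ by 1 and go to STEP 2.

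**Theorem 9:** The algorithm lists all tours of $D$. For independent uniform $P$ and $Q$, its expected number of word operations is $O(n)$.

**Proof:** We use the description of first-return maps in the proof of Theorem 2(b). By induction, on entering STEP 2 the stored strings are the members $\alpha$ of $A_j$, each with the first-return map of $\pi_\alpha$ on $R_j$. So STEP 3 outputs exactly the tours.

Stage $j$ costs $O(|A_j|N_j)$ if strings are stored by pointers to their prefixes. By Theorem 2(b) and (2),
$$\mathbb E\sum_{j<K}|A_j|N_j=\sum_{j\ge0}\frac{2^j\,\mathbb EN_j^2}{n}\le n\sum_{j\ge0}(2/3)^j=3n.$$
STEP 1 costs $O(n)$, and the output has expected size $n\,\mathbb EZ=n+1$. ∎

## 7. CONCLUSIONS

For two independent uniform assignments, the probability of a directed tour is now determined up to constant factors. The arc flow formulation needs a bounded number of levels on average, but every fixed level fails with probability bounded away from zero as $n$ grows.

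We have not found an asymptotic formula for $p_n$, and the exponential rates in Theorems 6 and 8 do not match. Our arguments do not cover three assignments, since they rely on the one binary choice per cycle of $P^{-1}Q$.

## 8. ACKNOWLEDGEMENTS

In the lower bound of Theorem 4, the dyadic intervals, the cyclic averaging and the truncation are taken from the method of Ford [6], as presented in [5]. The minimum in the upper bound has a counterpart for subset sums in [5, Section 5]. What is added here is the reduction from tours to these quantities. The dimension argument in Theorem 7 is the bound on recursive teaching dimension of Samei, Semukhin, Yang and Zilles [10]. Building Sherali–Adams solutions from probability distributions is a standard method; see [9].
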